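# A Poisson Lower Bound for the Coverage of Gaussian Confidence Corridors at High Thresholds

Claude

*Autonomous unpublished manuscript*

Simultaneous confidence corridors are often calibrated by a limit theorem: the coverage tends to $e^{-\Lambda}$, where $\Lambda$ is the Kac–Rice mean number of excursions of the standardized error beyond $\pm u$. We ask whether this limit is also an inequality. We prove that the coverage is at least $e^{-\Lambda}$ for every continuous, centered, unit-variance Gaussian process whose length is finite and at least $L_1>\pi/\sqrt2$, provided that $u\ge u_0(L_1)$. No stationarity, mixing or curvature condition is needed. The constant $\pi/\sqrt2$ is sharp, and some restriction on $u$ is necessary. We do not compute $u_0$. For Gaussian sparse functional data with known covariance, and under the same restrictions, the result gives finite-sample lower bounds on the probability that a corridor, or a shoal of pointwise intervals, contains the whole smoothed mean curve.

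KEY WORDS: Gaussian correlation inequality; Kac–Rice formula; Naiman's inequality; Poisson clumping; Sparse functional data.

## 1. INTRODUCTION

Inference on a mean curve is commonly displayed as a region around an estimate. A simultaneous confidence corridor (SCC) is built to contain the whole curve, while a shoal of confidence intervals (SCI) is calibrated one point at a time. Zheng, Yang, and Härdle (2014) constructed both for sparse functional data. They count boundary crossings by the Kac–Rice formula and pass to a Poisson limit by the double sum method.

To describe that limit, let $\eta$ be a smooth centered Gaussian process with unit variance and length $L=\int\{\operatorname{var}\eta'(x)\}^{1/2}dx$. Its mean number of excursions beyond $\pm u$ is

$$\Lambda=\Lambda(u,L)=q+\mu L,\qquad q=2\{1-\Phi(u)\},\qquad \mu=\pi^{-1}e^{-u^2/2}.\tag{1.1}$$

The Poisson approximation to the coverage is $e^{-\Lambda}$. Zheng, Yang, and Härdle examine its reliability by simulation. They do not quantify the chance that the shoal contains the whole curve, a problem in which $\Lambda$ is large. Both matters lead to one question. Is it true, without taking a limit, that

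$$\mathrm P\{\sup\nolimits_x|\eta(x)|\le u\}\ \ge\ e^{-\Lambda}\ ?\tag{1.2}$$

The classical finite-sample bound is $1-\Lambda$ (Naiman 1986). It underlies the bands of Sun and Loader (1994); see Lu and Kuriki (2017), Telschow and Schwartzman (2022), and Liebl and Reimherr (2023) for later developments. It is of Bonferroni type and is empty when $\Lambda\ge1$. Product bounds for finitely many variables go back to Šidák (1967) and Khatri (1967). Their refinement by Glaz and Johnson (1984) needs additional positive dependence.

Error estimates for the Poisson approximation (Piterbarg 1996; Kratz and Rootzén 1997) assume regularity and decay of correlations, with constants that depend on the process. That clumping of excursions tends to make the approximation conservative is a familiar heuristic (Vanmarcke 1975; Aldous 1989).

The best general bound at high thresholds that we can draw from published results combines Naiman's inequality with the correlation inequality of Royen (2014). Cutting the process into $k$ pieces of equal length gives

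$$\mathrm P\{\sup|\eta|\le u\}\ge(1-q-\mu L/k)_+^k.\tag{1.3}$$

This is smaller than $e^{-\Lambda}$ for every $k$, and the ratio decays exponentially in $L$ even for the best $k$.

There are two obstacles to (1.2). First, its discrete analogue is false: $k$ independent variables have coverage $(1-q)^k<e^{-kq}$. Second, one cannot argue by convexity alone that survival so far lowers the exit rate. Conditioning on a symmetric convex event can raise that rate by a factor approaching $\sqrt{2\pi/e}$ (Remark A.1).

We show that (1.2) nevertheless holds at high thresholds, uniformly over all processes, once the length is bounded below by a number exceeding $\pi/\sqrt2$. For every positive length up to $\pi/\sqrt2$, there is a process for which it fails at all high thresholds. The reason is geometric. A longer curve on the sphere cannot decorrelate fast enough to avoid double excursions, and these outweigh the loss seen in the independent case. The main work is to retain this gain after conditioning on an arbitrarily dependent past.

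Section 2 describes the model. Section 3 states the results, Section 4 explains their use, and Section 5 records their limits. Proofs are in the Appendix.

## 2. MODEL AND METHODOLOGY

Sparse functional data take the form

$$Y_{ij}=\xi_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij},\qquad 1\le j\le N_i,\quad 1\le i\le n,$$

where the trajectories $\xi_i$ are iid with mean $m$ and covariance $G$. Let $\mathcal D=\{N_i,X_{ij}\}$ denote the design. Given $\mathcal D$, the response vector $\mathbf Y$ has a block diagonal covariance matrix $\Sigma$. Its $i$th block has entries $G(X_{ij},X_{ij'})+\sigma^2(X_{ij})1\{j=j'\}$.

Write the local linear estimator with kernel $K$ and bandwidth $h<1$ as $\widehat m(x)=\mathbf w(x)^{\mathsf T}\mathbf Y$, $x\in[0,1]$. Define

$$\widetilde m(x)=\mathrm E\{\widehat m(x)\mid\mathcal D\},\qquad s_n^2(x)=\mathbf w(x)^{\mathsf T}\Sigma\,\mathbf w(x),\qquad \eta_n=(\widehat m-\widetilde m)/s_n.$$

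We study the regions $\widehat m\pm u s_n$. The SCI takes $u=z_{1-\alpha/2}$. The SCC takes the Gumbel threshold used by Zheng, Yang, and Härdle, which can be written

$$Q_h(\alpha)=a_h+a_h^{-1}\log\frac{\sqrt{C(K)}}{-\pi\log(1-\alpha)},\qquad a_h=\sqrt{-2\log h},\qquad C(K)=\frac{\int K'^2}{\int K^2}.$$

For a general process $\eta$ on a compact interval, define the *length* as

$$L=\sup\sum_i\big[\mathrm E\{\eta(x_{i+1})-\eta(x_i)\}^2\big]^{1/2},$$

where the supremum is over partitions. This agrees with the integral in Section 1 for smooth processes. Let $L_n$ be the length of $\eta_n$ given $\mathcal D$.

## 3. MAIN RESULTS

The theorem needs only the first of the following assumptions.

- (A1) The process $\eta$ is centered Gaussian on a compact interval, with unit variance, continuous paths and finite length $L$.
- (A2) The $\xi_i$ are Gaussian, the $\varepsilon_{ij}$ are iid $\mathrm N(0,1)$, and $\sigma>0$. The trajectories, errors and design are mutually independent.
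- (A3) The kernel $K\in C^1(\mathbb R)$ is a density supported on $[-1,1]$. For each $x\in[0,1]$, at least two distinct design points have positive kernel weight.

**Theorem 3.1.** For every $L_1>\pi/\sqrt2$ there are constants $u_0$ and $c_0>0$, depending only on $L_1$, with the following property. Under (A1), if $L\ge L_1$ and $u\ge u_0$, then

$$\mathrm P\{\sup|\eta|\le u\}\ \ge\ \exp\big\{-\Lambda+\mu L\,e^{-(1-c_0)u^2/2}\big\}\ >\ e^{-\Lambda}.\tag{3.1}$$

There is no upper bound on $L$ in terms of $u$. The classical Poisson limit for stationary processes shows that $\Lambda$ in (1.2) cannot be multiplied by any constant smaller than one.

In the corollaries, $u_*$ is the absolute constant $\max\{u_0(\pi),3\}$.

**Corollary 3.1.** Assume (A2), (A3) and $L_n\ge\pi$. For $u\ge u_*$, the region $\widehat m\pm us_n$ contains the whole curve $\widetilde m$ with conditional probability at least $\exp\{-\Lambda(u,L_n)\}$. In particular:

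(i) If $Q_h(\alpha)\ge u_*$, the SCC contains $\widetilde m$ with conditional probability at least
$$(1-\alpha)^{h(L_n+1)/\sqrt{C(K)}}.$$

(ii) If $z=z_{1-\alpha/2}\ge u_*$, the SCI contains $\widetilde m$ with conditional probability at least
$$\exp\{-\alpha-L_ne^{-z^2/2}/\pi\}.$$

The numbers of visits, their timing and the within-subject covariance enter these bounds only through $L_n$.

**Corollary 3.2.** Let $\eta$ be a continuous, centered, stationary Gaussian process with unit variance and second spectral moment $\lambda_2\in(0,\infty)$. For every $u\ge u_*$,

$$\limsup_{T\to\infty}\,-\frac1T\log\mathrm P\Big\{\sup_{[0,T]}|\eta|\le u\Big\}<\frac{\sqrt{\lambda_2}}{\pi}\,e^{-u^2/2}.$$

The left side is the ball exponent studied by Feldheim, Feldheim, and Mukherjee (2021). The right side is Rice's exit rate. A single threshold works for all spectral measures, including singular ones.

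Neither restriction in Theorem 3.1 can be dropped.

**Proposition 3.1.** (i) Let $0<L\le\pi/\sqrt2$, and let $Z_0,Z_1,Z_2$ be iid $\mathrm N(0,1)$. The process
$$\eta(t)=\{Z_0+Z_1\cos(\sqrt2t)+Z_2\sin(\sqrt2t)\}/\sqrt2,\qquad 0\le t\le L,$$
has length $L$ and violates (1.2) for all sufficiently large $u$.

(ii) At $u=1.2$, there are arbitrarily long processes that satisfy (A1) and violate (1.2).

## 4. IMPLEMENTATION

When $\Sigma$ is known, the length is a one-dimensional integral:

$$L_n=\int_0^1\left\{\frac{\mathbf w'^{\mathsf T}\Sigma\,\mathbf w'}{s_n^2}-\frac{(\mathbf w'^{\mathsf T}\Sigma\,\mathbf w)^2}{s_n^4}\right\}^{1/2}dx.$$

One then solves $\Lambda(u,L_n)=-\log(1-\alpha)$. If $L_n\ge\pi$ and the solution is at least $u_*$, the corridor has coverage at least $1-\alpha$. It is narrower than Naiman's corridor, which solves $\Lambda=\alpha$. The difference is slight for small $\alpha$.

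To cover $m$ itself when $|m''|\le M$, add $\tfrac12M\sum_{i,j}|w_{ij}(x)|(X_{ij}-x)^2$ to the half-width. If $s_n$ is replaced by a function $s$ of the design, such as the formula for independent data, apply Corollary 3.1 at the threshold $u\inf_x s(x)/s_n(x)$.

## 5. DISCUSSION

At high thresholds and for lengths bounded away from $\pi/\sqrt2$ from above, the error of the two-sided Poisson approximation has the same sign for every Gaussian process. Weak dependence is needed for the approximation to be accurate, but not for it to be conservative.

The constant $u_0$ comes partly from a compactness argument, and the other estimates are crude. We therefore make no claim at conventional thresholds such as $1.96$ or $3$, where (1.3) remains available. The smallest admissible $u_0$ is left open. So are one-sided corridors, estimated covariances and non-Gaussian data.

## APPENDIX A

### A.1 Preliminaries

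Let $Z$ be standard normal in $\mathbb R^d$. A set $A$ is symmetric if $A=-A$. Write $\mathrm P(A)=\mathrm P(Z\in A)$, and write $\mathrm P_A$, $\mathrm E_A$ for conditioning on this event. Put $q(x)=2\{1-\Phi(x)\}$ and $p(x)=1-q(x)$. Then $q=q(u)\le\sqrt{2\pi}\,\mu/u$.

Positive constants $c,C$ may change from line to line. They, and the meaning of "$u$ large," depend only on $L_1$. We take $u$ large throughout Section A.2.

**Lemma A.1** [Royen (2014)]. If $A$ and $B$ are symmetric and convex, then $\mathrm P(A\cap B)\ge\mathrm P(A)\mathrm P(B)$.

**Lemma A.2** [Prékopa (1973)]. If $A$ is symmetric and convex and $V$ is a subspace, then $F(v)=\mathrm P(v+Z_{V^\perp}\in A)$ is even and log-concave on $V$.

Since $F=\int_0^11\{F>y\}\,dy$, Lemma A.2 allows a *reduction to $V$*. Suppose that an inequality is linear in $1_A$ and that its other ingredients depend only on the projection $Z_V$. Then it suffices to prove it for symmetric convex subsets of $V$. Null sets contribute zero in each use below.

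For symmetric convex $A$ with $\mathrm P(A)>0$, define the variance deficit

$$D(v)=|v|^2-\mathrm E_A\langle v,Z\rangle^2.$$

This quadratic form is nonnegative by Lemma A.1. Let $D(V)$ be its trace on a subspace $V$. The product $\mathrm P(A)D(V)=\mathrm E\{(\dim V-|Z_V|^2)1_A\}$ is linear in $1_A$.

Let $e,e'$ be orthonormal vectors spanning a plane $\Pi$, and put $a=\langle e,Z\rangle$, $b=\langle e',Z\rangle$. For a Borel function $\psi\ge0$ of $Z$, define the relative crossing rate

$$R_A(\psi)=\sqrt{\pi/2}\;\mathrm E(|b|\,\psi\,1_A\mid a=u)\,/\,\mathrm P(A).$$

Thus $R_{\mathbb R^d}(1)=1$.

A *polygon* is a unit-speed curve $\gamma$ on the unit sphere of $\mathbb R^d$ made of finitely many great circle arcs. Its process is $\eta(t)=\langle\gamma(t),Z\rangle$. A *crossing* is a time at which $|\eta(t)|=u$. Almost surely the crossings are finite in number, are transversal, and avoid any fixed finite set.

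Let $R_{A,t}$ and $\Pi_t$ correspond to $(e,e')=(\gamma(t),\gamma'(t))$. For Borel $\psi(t,Z)\ge0$ that is even in $Z$,

$$\mathrm E_A\,\tfrac12\sum_{\text{crossings }t}\psi(t,Z)=\mu\int R_{A,t}\{\psi(t,\cdot)\}\,dt.\tag{A.1}$$

This Kac–Rice formula follows on each arc from the area formula for $(t,b)\mapsto u\gamma(t)+b\gamma'(t)$, whose Jacobian is $|b|$.

### A.2 Proof of Theorem 3.1

The proof has four parts.

(I) Conditioning on a symmetric convex set hardly raises the total crossing rate, and a variance deficit lowers it (Lemma A.3).

(II) If the deficit is small, a saving made by discarding certain crossings survives the conditioning (Lemma A.4).

(III) Every curve of length $L_1$ has enough redundant crossings to discard (Lemmas A.5 and A.6).

(IV) A recursion over blocks, with a delay of one block, counts both ends of the first excursion. This avoids the cost $q$ per cut in (1.3).

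**Lemma A.3.** For every symmetric convex $A$ with $\mathrm P(A)>0$,
$$R_A(1)\le1+C\mu-cu^{-2}D(\Pi).$$

*Proof.* By reduction, assume that $A\subset\Pi$. Put $x=\mathrm P(A)$. Then

$$xD(\Pi)=\mathrm E\{(|Z|^2-2)1_{A^c}\}\le u^2(1-x)+\mathrm E(|Z|^2-u^2)_+=u^2(1-x)+2\pi\mu.$$

Since also $D(\Pi)\le2$, we get $D(\Pi)\le2u^2(1-x)+4\pi\mu$. It therefore suffices to prove

$$X:=xR_A(1)\le x\{1+C\mu-c(1-x)\}.\tag{A.2}$$

By monotone convergence, take $A$ bounded. Unless $X=0$, its section at $a=u$ is an interval with endpoints $b_0\pm w$, where $w>0$. By reflection, take $b_0\ge0$. Then

$$X=\tfrac12\int_{b_0-w}^{b_0+w}|b|e^{-b^2/2}\,db.$$

The closure of $A$ contains the parallelogram $\{|a|\le u,\ |b-b_0a/u|\le w\}$. Hence Lemma A.1 gives $x\ge p(u)p(y)$, where $y=w(1+b_0^2/u^2)^{-1/2}$. For $c\le1$ the right side of (A.2) increases in $x$, and $q\le\mu$. So it is enough to show

$$X\le p(y)\{1+C\mu-c\,q(y)\}.\tag{A.3}$$

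*Case $y\ge u$.* Here $X\le1$ and $q(y)\le\mu$, which gives (A.3).

*Case $2\le y<u$.* Here $w\le y+b_0$, so the section lies in $[-y,\infty)$. Since $q(y)\le0.4e^{-y^2/2}$,
$$X\le1-\tfrac12e^{-y^2/2}\le1-\tfrac54q(y)\le p(y)\{1-q(y)/4\}.$$

*Case $y<2$ and $b_0>\sqrt u$.* Here $w\le yb_0/4\le b_0/2$. Therefore $X\le yb_0^2e^{-b_0^2/8}/8\le p(y)/2$.

*Case $y<2$ and $b_0\le\sqrt u$.* Here $w\le y\sqrt{1+1/u}$. Concavity of $p$ gives $p(w)\le p(y)\sqrt{1+1/u}$. If $b_0>w$, then
$$X\le\min(1/2,\ e^{-1/2}w)\le0.9\,p(w),$$
because $p$ is concave and $p(e^{1/2}/2)>0.58$. If $b_0\le w$, we use $1-e^{-t^2/2}\le p(t)^2$, which holds because a disc lies in its circumscribed square. As $w+b_0\le5$,
$$X\le\tfrac12\{p(w-b_0)^2+p(w+b_0)^2\}\le p(5)\,p(w).$$
In both situations $X\le(1-c)p(y)$ for large $u$. This proves (A.3). □

**Remark A.1.** Exits and entries must be counted together. For the parallelogram with $b_0=1$ and $w<1$, every crossing is an exit, so the exit rate is $2\mu X/x$. Its ratio to $\mu$ tends to $\sqrt{2\pi/e}$ as $w\to0$ and then $u\to\infty$.

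For a unit vector $v$ and a real number $y$, put

$$\psi_{v,y}=1\{b>0,\ \langle v,Z\rangle>y\},\qquad g(v,y)=R_{\mathbb R^d}(\psi_{v,\,y+u^{-3}}).$$

**Lemma A.4.** For every symmetric convex $A$ with $\mathrm P(A)>0$,

$$R_A(1-\psi_{v,y})\le1+C\mu-\tfrac12g(v,y)+Cu^8\{D(\Pi)+D(v)\}.\tag{A.4}$$

Moreover, let $r=\langle v,e\rangle$, $r'=\langle v,e'\rangle$ and $\tau^2=1-r^2-\min(r',0)^2$. If $\tau>0$, then

$$g(v,y)\ge c\tau^2e^{-(x+3)^2/2},\qquad x=(y+u^{-3}-ru)_+/\tau.\tag{A.5}$$

*Proof.* Let $V\supset\Pi$ have dimension three. Let $\psi$ be a function of $Z_V$ with values in $[0,1]$, and let $g_\psi$ be its unconditional relative crossing rate. We first show that

$$R_A(1-\psi)\le1-g_\psi+CD(V).\tag{A.6}$$

By reduction, assume that $A\subset V$ and $A\ne V$. If $\mathrm P(A)\ge1/2$, bound the left side by $(1-g_\psi)/\mathrm P(A)$. Otherwise bound it by 2, using Lemma A.3. In either case it is at most $1-g_\psi+4\mathrm P(A^c)$.

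Let $\varrho$ be the inradius of $A$. Then
$$\mathrm P(A^c)\le\mathrm P(\chi_3\ge\varrho)\le C(1+\varrho)e^{-\varrho^2/2}.$$
Also, $A$ lies in a slab $\{|\langle v_1,z\rangle|\le\varrho\}$ with $|v_1|=1$. By Lemma A.2, the density of $\langle v_1,Z\rangle$ under $\mathrm P_A$ is the normal density $\varphi$ times an even unimodal function supported in $[-\varrho,\varrho]$. Its variance is therefore at most that of the truncated normal law, so
$$D(V)\ge D(v_1)\ge2\varrho\,\varphi(\varrho)/p(\varrho)\ge c(1+\varrho)e^{-\varrho^2/2}.$$
This proves (A.6).

The vector $v$ may be very close to $\Pi$, so we perturb it. Add a coordinate $\zeta_0=\langle e_0,Z\rangle$ on which $A$ does not depend. Put $\beta=u^{-4}/2$ and $\tilde v=v+\beta e_0$. Apply (A.6) with $V=\operatorname{span}(\Pi,\tilde v)$ and
$$\psi=1\{b>0,\ \langle\tilde v,Z\rangle>y+u^{-3}\}.$$
The distance from $\tilde v$ to $\Pi$ is at least $\beta$, and $D(\tilde v)=D(v)$. Hence $D(V)\le C\beta^{-2}\{D(\Pi)+D(v)\}$.

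Restricting to $\zeta_0>0$ gives $g_\psi\ge g(v,y)/2$. Finally, $\psi\le\psi_{v,y}+1\{\zeta_0>2u\}$. By independence and Lemma A.3, the last indicator contributes at most $q(2u)\le\mu$ to $R_A$. This gives (A.4).

For (A.5), write $\langle v,Z\rangle=ra+r'b+\kappa\zeta$, where $\kappa=(1-r^2-r'^2)^{1/2}$ and $\zeta$ is an independent standard normal variable. On the rectangle
$$b\in x r'_+/\tau+[\tau/2,\tau],\qquad \zeta\in x\kappa/\tau+(1,2],$$
we have $r'b+\kappa\zeta>x\tau$. When $r'<0$, this uses $\kappa=\tau$. The rectangle has area $\tau/2$ and lies within distance $x+3$ of the origin, and $b\ge\tau/2$ on it. □

For a polygon and times $s<t$, choose $v(s,t)=\pm\gamma(s)$ so that $\rho=\langle v(s,t),\gamma(t)\rangle\ge0$. Put
$$\rho'=\langle v(s,t),\gamma'(t)\rangle,\qquad \tau^2=1-\rho^2-\min(\rho',0)^2.$$
Call the pair $(s,t)$ *$\delta$-slow* if

$$(1-\rho)^2\le(1-\delta)\tau^2.$$

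The ratio $\tau^2/(1-\rho)^2$ is a one-sided form of the quantity that defines the critical radius of a tube (Johansen and Johnstone 1990; Taylor, Takemura, and Adler 2005). The last step of the next proof is in the spirit of Schur's comparison theorem for chords.

**Lemma A.5.** For $L_1>L_*:=\pi/\sqrt2$ there is $\delta\in(0,1/2]$ such that, in every polygon of length $L_1$ and in any dimension, the $\delta$-slow pairs have planar measure at least $\delta$.

*Proof.* Suppose not. Take polygons $\gamma_k$ whose $(1/k)$-slow pairs have measure less than $1/k$. The kernels $\langle\gamma_k(s),\gamma_k(t)\rangle$ are uniformly Lipschitz. Along a subsequence they converge uniformly to $\langle\gamma(s),\gamma(t)\rangle$, where $\gamma$ is a 1-Lipschitz curve on the unit sphere of a Hilbert space. Write $\rho_k$ and $\rho$ for the absolute values of these kernels.

Let $\phi(x)=\sqrt2\arccos\sqrt x$, so that $\phi'(x)=-\{2x(1-x)\}^{-1/2}$. At a pair that is not slow, $\rho_k<1$ and
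$$\min(\rho_k',0)^2\ge2(1-\rho_k)(\rho_k-1/k).$$
Thus $\partial_t\phi(\rho_k)\ge\{1-1/(k\rho_k)\}^{1/2}$ at such a pair, provided that $\rho_k>1/k$. At all pairs, $\rho_k'^2\le1-\rho_k^2$. So $\phi(\rho_k)$ is uniformly Lipschitz in $t$ wherever $\rho_k$ is bounded away from zero.

Integrate over a thin rectangle in $(s,t)$, let $k\to\infty$, and shrink the range of $s$. This gives
$$\phi\{\rho(s,t_2)\}-\phi\{\rho(s,t_1)\}\ge t_2-t_1$$
whenever $s\le t_1<t_2$ and $\rho(s,\cdot)>0$ on $[t_1,t_2]$. In particular $\rho(s,\cdot)$ decreases while it is positive, so it cannot leave zero. Therefore

$$\rho(s,s+x)\le\cos^2(x/\sqrt2)\quad(0\le x\le L_*),\qquad \rho(s,s+x)=0\quad(x\ge L_*).\tag{A.7}$$

It follows that, for small $x$,
$$x^2-x^4/6\le|\gamma(s+x)-\gamma(s)|^2\le x^2.$$
The parallelogram law then gives $|\gamma(s+x)-2\gamma(s)+\gamma(s-x)|^2\le8x^4/3$. Hence $\gamma$ has a Lipschitz derivative, and $|\gamma'|=1$.

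At almost every $s$, the second derivative exists, and
$$|\gamma(s+x)-\gamma(s)|^2=x^2-\tfrac12\iint_{[s,s+x]^2}|\gamma'(t)-\gamma'(t')|^2\,dt\,dt'=x^2-\frac{|\gamma''(s)|^2x^4}{12}+o(x^4).$$
So $|\gamma''|^2\le2$ almost everywhere. Since $\langle\gamma'',\gamma\rangle=-1$, we also have $|\gamma''+2\gamma|=|\gamma''|\le\sqrt2$.

Integration by parts gives
$$\int_0^{L_*}(\gamma''+2\gamma)\sin(\sqrt2t)\,dt=\sqrt2\{\gamma(0)+\gamma(L_*)\}.$$
By (A.7), the right side has norm 2. The triangle inequality bounds the norm of the left side by 2, and equality forces $\gamma''+2\gamma$ to be constant almost everywhere on $[0,L_*]$. Consequently
$$0=\int_0^{L_*}(\gamma''+2\gamma)\cos(\sqrt2t)\,dt=-\gamma'(0)-\gamma'(L_*).$$

On the other hand, $\langle\gamma(s),\gamma(t)\rangle$ vanishes on the triangle $t-s\ge L_*$, which has interior because $L_1>L_*$. Differentiating there and using continuity gives $\langle\gamma'(0),\gamma'(L_*)\rangle=0$. This is a contradiction. □

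Let $J$ be a parameter interval of a polygon. An *excursion in $J$* is a component of $\{t\in J:|\eta(t)|>u\}$. Let $H_J^0$ be half the number of crossings that are endpoints of the first excursion in $J$, with $H_J^0=0$ if there is no excursion. Put
$$H_J=H_J^0+\tfrac12\,1\{|\eta|>u\text{ throughout }J\}.$$
Thus $H_J=1$ if the first excursion lies in the interior of $J$, and $H_J=1/2$ if it meets an end of $J$. With $\delta$ from Lemma A.5, set

$$\omega=e^{-(1-\delta/3)u^2/2},\qquad \ell=\exp(u^{3/2}).$$

**Lemma A.6.** Let $A$ be symmetric and convex with $\mathrm P(A)>0$.

(i) If $|J|\ge L_1$, then $\mathrm E_AH_J^0\le\mu(1-\omega)|J|$.

(ii) If $|J|\ge\ell$, then $\mathrm E_AH_J\le\mu(1-\omega)|J|$.

*Proof.* We prove (ii). Part (i) follows by omitting Step 2 and the terms that it introduces. Write $g_t$ for $g$ in the frame $(\gamma(t),\gamma'(t))$, and put $\epsilon=u^{-11}$.

*Step 1: windows.* Place $\lfloor|J|/L_1\rfloor$ nonoverlapping windows of length $L_1$ in $J$. A window $I$ is of the *first kind* if its $\delta$-slow pairs with $1-\rho<u^{-3}$ have measure at least $\delta/2$. Otherwise it is of the *second kind*.

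For a window of the first kind, Fubini's theorem gives $s\in I$ such that
$$B_I=\{t\in I:|\langle\gamma(s),\gamma(t)\rangle|\ge1-u^{-3}\}$$
has measure at least $\delta/(2L_1)$. Define
$$\mathcal E_I=\Big\{\sup_{B_I}|\eta|\ge u\Big\},\qquad M=\sup_{t\in B_I}|\eta(t)-\langle\gamma(s),\gamma(t)\rangle\eta(s)|.$$
The process defining $M$ is independent of $\eta(s)$. It has variance at most $2u^{-3}$ and is 1-Lipschitz in $L^2$. Dudley's entropy bound and Gaussian concentration (Boucheron, Lugosi, and Massart 2013, chaps. 5 and 13) give
$$\mathrm EM\le Cu^{-3/2}\sqrt{\log u},\qquad \mathrm Ee^{2uM}\le\exp(2u\,\mathrm EM+4/u)\le2.$$
The normal hazard rate is at most $2u$ on $(-\infty,u]$, so $q(u-M)\le qe^{2uM}$. By Lemma A.1,

$$\mathrm P_A(\mathcal E_I)\le\mathrm P(\mathcal E_I)\le2q.\tag{A.8}$$

For $t$ in a window $I$ of the second kind, let $S_t$ be the set of $s\in I$, $s<t$, for which $(s,t)$ is $\delta$-slow and $1-\rho\ge u^{-3}$. For other $t$, let $S_t$ be empty. Lemma A.5 gives $\int_I|S_t|\,dt\ge\delta/2$. These pairs have $\tau\ge1-\rho\ge u^{-3}$, so (A.5) yields

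$$g_t\{v(s,t),u\}\ge cu^{-6}\exp\{-(u\sqrt{1-\delta}+4)^2/2\},\qquad s\in S_t.\tag{A.9}$$

*Step 2: excursions that fill $J$.* Put $\bar\gamma=|J|^{-1}\int_J\gamma$ and $r_0=|\bar\gamma|$. If $|\eta|>u$ throughout $J$, then $|\langle\bar\gamma,Z\rangle|>u$. When $r_0^2\le1/2$, call the latter event $\mathcal E_0$. Lemma A.1 gives $\mathrm P_A(\mathcal E_0)\le e^{-u^2}$.

Suppose now that $r_0^2>1/2$. Put $v_0=\bar\gamma/r_0$, $r(t)=\langle v_0,\gamma(t)\rangle$ and $\lambda=u^{-4}$. The function $r$ has mean $r_0$ and is at most 1. Hence $r\ge r_0-\lambda$ on a set of measure at least $\lambda|J|$. By the pigeonhole principle there is $r_1\ge r_0-\lambda$ such that
$$T_1=\{t\in J:r_1\le r(t)\le r_1+\lambda\}$$
has measure at least $\lambda^2|J|$.

Let $T_2=\{t\in T_1:r'(t)\ge-\lambda\}$. The integral of $r'$ over $T_1$ is the increment of $r$ truncated to $[r_1,r_1+\lambda]$. Since $|r'|\le1$,
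$$-\lambda\le\int_{T_1}r'\le2|T_2|-\lambda|T_1|.$$
Thus $|T_2|\ge\lambda^3|J|/4$.

Define $y=u/(r_1+\lambda)-1$ and $\mathcal E_0=\{|\langle v_0,Z\rangle|>y\}$. Because $y<u/r_0$, this event again occurs whenever an excursion fills $J$. For $t\in T_2$ we have $r=r(t)\ge1/2$ and $u/r-2\le y\le u/r-1$. In particular,
$$y+u^{-3}-ru\le u(1-r^2)/r-1/2.$$

If $1-r^2\le1/(8u)$, the right side is at most $-1/4$. Restricting to $0<b<1$ and $\zeta>0$, in the notation of the proof of (A.5), then gives $g_t(v_0,y)\ge c$.

If $1-r^2>1/(8u)$, then $\tau^2\ge(1-r^2)(1-8u^{-7})$. So (A.5) applies with $x\le u\sqrt{1-r^2}/r+1$, and $u^2+(x+3)^2\le u^2/r^2+Cu$.

In both cases $\mu g_t(v_0,y)\ge\exp(-y^2/2-Cu)$. Since $|J|\ge\ell$, Lemma A.1 gives

$$\tfrac12\epsilon\mu\int_Jg_t(v_0,y)\,dt\ge e^{-y^2/2}\ge\mathrm P_A(\mathcal E_0).\tag{A.10}$$

*Step 3: discarding crossings.* Let $B$ be the union of the sets $B_I$. Let $\mathcal E$ be the union of $\mathcal E_0$ and the events $\mathcal E_I$. At a crossing of $+u$, put $W=1$ if $t\in B$, and otherwise put
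$$W=\frac{\epsilon}{L_1}\int_{S_t}\psi_{v(s,t),u}\,ds+\epsilon\,\psi_{v_0,y}.$$
Terms involving $v_0$ are omitted when $r_0^2\le1/2$. Extend $W$ to crossings of $-u$ by $W(t,-Z)=W(t,Z)$. Then $0\le W\le1$.

Outside $\mathcal E$, no excursion fills $J$. Also, outside $\mathcal E$, a crossing has $W>0$ only if it is an exit preceded by an earlier excursion in $J$. Hence, almost surely,

$$H_J\le\tfrac12\sum_{\text{crossings in }J}(1-W)+1_{\mathcal E}.\tag{A.11}$$

For $t\notin B$, the function $1-W$ is a mixture of the constant 1, with weight at least $1/2$, and of functions $1-\psi$. Lemmas A.3 and A.4 give

$$\begin{aligned}R_{A,t}(1-W)\le{}&1+C\mu-cu^{-2}D(\Pi_t)+Cu^{-3}\Big\{\int_{S_t}D(\gamma(s))\,ds+D(v_0)\Big\}\\&-\frac{\epsilon}{2L_1}\int_{S_t}g_t\{v(s,t),u\}\,ds-\frac\epsilon2g_t(v_0,y)-\frac12 1_B(t).\end{aligned}\tag{A.12}$$

This also holds for $t\in B$, where the left side is zero and the right side is positive.

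Integrate (A.12) over $J$. Fubini's theorem and the convexity of $D$ give
$$\int_J\!\int_{S_t}D(\gamma(s))\,ds\,dt\le L_1\int_JD(\Pi_t)\,dt,\qquad |J|\,D(v_0)\le2\int_JD(\Pi_t)\,dt.$$
So the terms containing $D$ have a nonpositive total for large $u$.

Now combine (A.1), (A.11) and (A.12), and compare the result with $\mu|J|(1+C\mu)$.

- By (A.8), each window of the first kind saves at least $\mu\delta/(4L_1)-2q\ge c\mu$.
- By (A.9), each window of the second kind saves at least $\mu e^{-(1-\delta/2)u^2/2}$.
- By Step 2, the net cost of $\mathcal E_0$ is at most $e^{-u^2}$.

There are at least $|J|/(2L_1)$ windows. Therefore
$$\mathrm E_AH_J\le\mu|J|\big\{1+C\mu-ce^{-(1-\delta/2)u^2/2}\big\}+e^{-u^2}\le\mu(1-\omega)|J|.\qquad\square$$

*Proof of Theorem 3.1.* We first show, for a polygon of length $L\ge L_1$, that

$$\log\mathrm P\{\sup|\eta|\le u\}\ge-q-\mu L(1-\omega/2).\tag{A.13}$$

Note that $\mu\ell=o(\omega)$.

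Suppose that $L<\ell$. The indicator that there is an excursion is at most
$$H^0_{[0,L]}+\tfrac121\{|\eta(0)|>u\}+\tfrac121\{|\eta(L)|>u\}.$$
Lemma A.6(i), with $A=\mathbb R^d$, bounds the coverage below by $1-q-\mu L(1-\omega)$. Taking logarithms costs at most $C\mu^2L^2\le\mu L\omega/2$. This gives (A.13).

Suppose that $L\ge\ell$. Cut $[0,L]$ into $k$ equal blocks $J_j=[t_{j-1},t_j]$ with lengths in $[\ell,2\ell]$. Put $\nu=\mu(1-\omega)L/k$, so that $q\le\nu\le2\mu\ell$. Define
$$A_{-1}=\mathbb R^d,\qquad A_j=\Big\{\sup_{[0,t_j]}|\eta|\le u\Big\}\quad(j\ge0),\qquad P_j=\mathrm P(A_j).$$
These sets are symmetric and convex and have positive probability.

For $j\ge0$, let $O_j$ be the event that $A_{j-1}$ occurs and the first excursion in $[0,L]$ contains $t_j$. Put $o_j=\mathrm P(O_j)$. Then $o_0=q$, and $o_j\le qP_{j-1}$ by Lemma A.1.

For $j\ge1$, the events $A_{j-1}$ and $O_{j-1}$ are disjoint subsets of $A_{j-2}$. We have
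$$\mathrm E(H_{J_j}1_{A_{j-1}})=P_{j-1}-P_j-o_j/2,$$
and $H_{J_j}=1/2$ on $O_{j-1}$. Lemma A.6(ii), applied with $A=A_{j-2}$, therefore gives
$$P_{j-1}-P_j-o_j/2+o_{j-1}/2\le\nu P_{j-2}.$$

Put $F_{-1}=1$ and $F_j=P_j+o_j/2$. Then $F_j\ge F_{j-1}-\nu F_{j-2}$, and $F_0=1-q/2\ge1-2\nu$. An induction of the kind used for the Lovász local lemma yields
$$F_j\ge\Big(1-\frac{\nu}{1-2\nu}\Big)F_{j-1}\ge(1-2\nu)F_{j-1},\qquad j\ge1.$$
Also $P_k\ge F_k-qF_{k-1}/2$. It follows that
$$P_k\ge\Big(1-\frac q2\Big)\Big(1-\frac{q}{2(1-2\nu)}\Big)\Big(1-\frac{\nu}{1-2\nu}\Big)^k.$$
Thus $\log P_k\ge-q-k\nu(1+C\nu)$. Since $C\nu\le\omega/2$, (A.13) follows.

Finally, let $\eta$ satisfy (A1) with $L\ge L_1$. Choose nested partitions with dense union whose chord sums tend to $L$. Represent the values of $\eta$ on each partition by unit vectors, and join consecutive vectors by shortest arcs. The resulting polygons have lengths at most $L$ and tending to $L$.

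Apply (A.13) to these polygons, with $(L_1+\pi/\sqrt2)/2$ in place of $L_1$. The coverage of each polygon is at most the probability that $|\eta|\le u$ on its partition. By path continuity, these probabilities decrease to $\mathrm P\{\sup|\eta|\le u\}$. So (A.13) holds for $\eta$, and (3.1) follows with $c_0=\delta/4$. □

### A.3 Remaining Proofs

*Proof of Corollary 3.1.* By (A3), the weights $\mathbf w$ are continuously differentiable and sum to one. By (A2), $\Sigma$ is positive definite. Hence $\eta_n$ satisfies (A1) given $\mathcal D$, and Theorem 3.1 applies. Part (ii) is immediate.

For (i), take $u=Q_h(\alpha)$. The inequality $(a_h+x/a_h)^2/2\ge a_h^2/2+x$ gives
$$\mu\le-h\log(1-\alpha)/\sqrt{C(K)}.$$
Since $u\ge3$, we have $q\le\mu$, and so $\Lambda\le\mu(L_n+1)$. □

*Proof of Corollary 3.2.* The length on $[0,T]$ is $T\sqrt{\lambda_2}$. Take logarithms in (3.1), divide by $T$, and let $T\to\infty$. □

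*Proof of Proposition 3.1.* (i) Both $\eta$ and $\eta'$ have unit variance. The number $\mathcal N$ of excursions is at most 4 and has mean $\Lambda$ by Rice's formula. Hence
$$\mathrm P(\mathcal N=0)=1-\Lambda+\mathrm E(\mathcal N-1)_+\le1-\Lambda+3\mathrm P(\mathcal N\ge2).$$

Write $\sqrt2\,\eta(t)=Z_0+R\cos(\sqrt2t-\Theta)$, where $(R,\Theta)$ are the polar coordinates of $(Z_1,Z_2)$. The angle $\sqrt2t$ ranges over at most a half circle.

If there are two positive excursions, then on the full circle the arc $\{\eta\le u\}$ is shorter than a half circle. This forces $Z_0>\sqrt2u$. So two excursions of the same sign have probability at most $q(\sqrt2u)=o(e^{-u^2})$.

Excursions of opposite signs force the range of $\eta$ to exceed $2u$, and hence $R(1+|\cos\Theta|)>2\sqrt2u$. By dominated convergence, this has probability
$$\mathrm E\exp\{-4u^2/(1+|\cos\Theta|)^2\}=o(e^{-u^2}).$$

Thus the coverage is $1-\Lambda+o(\mu^2)$, whereas $e^{-\Lambda}=1-\Lambda+\{1+o(1)\}\mu^2L^2/2$.

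(ii) Take the polygon through $k+1$ orthonormal vectors. Its length is $k\pi/2$, and its coverage is at most $p(u)^{k+1}$. At $u=1.2$ we have $-\log p(u)>0.26$ and $\mu\pi/2<0.25$. Since also $p(u)<e^{-q}$, the coverage is less than $e^{-\Lambda}$ for every $k$. □
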